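# Complexity Analysis of the Fujishige–Wolfe Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fujishige–Wolfe algorithm is a standard practical method for minimizing submodular functions and for computing the proximal operators of structured sparsity penalties. Whether it runs in polynomial time is a long-standing question. We prove that it does not, even for minimum cuts, or equivalently for the fused Lasso on a graph. On explicit instances with $p$ variables and integer data of $O(p\log p)$ bits, it needs at least $2^{p/6}-1$ iterations, and so do the variants that store every vertex they have seen. We then give planar instances of degree at most four on which the algorithm needs $2^{\Omega(p)}$ iterations from every starting vertex, however ties are broken.

## 1. Introduction

Many sparse estimators solve a quadratic program, and active-set methods compute them exactly through a sequence of least-squares problems. The homotopy method plays this role for the Lasso (Osborne et al., 2000; Efron et al., 2004). Structured penalties, such as that of the fused Lasso (Tibshirani et al., 2005), often derive from a submodular function. Their proximal problem amounts to finding the point of smallest norm in a base polytope (Bach, 2013). Fujishige (1980; 2005) showed that this point also yields a minimizer of the submodular function. Computing it with the active-set method of Wolfe (1976) is known as the *Fujishige–Wolfe algorithm*. In experiments, it outperforms submodular minimization algorithms that have polynomial guarantees (Fujishige & Isotani, 2011).

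Such experience can hide a bad worst case. Exponential examples are known for the simplex method (Klee & Minty, 1972), the support vector machine path (Gärtner et al., 2012), and the Lasso path (Mairal & Yu, 2012). For the Fujishige–Wolfe algorithm, Chakrabarty et al. (2014) proved an upper bound that is polynomial in the dimension and in the *magnitude* of an integer-valued function. Lacoste-Julien & Jaggi (2015) proved linear convergence at a rate depending on the geometry of the polytope, and Dadush et al. (2018) obtained polynomial algorithms by adding rescaling steps.

On the negative side, De Loera et al. (2020) showed that Wolfe's method is exponential on general polytopes when it inserts the improving point of smallest norm. They asked whether base polytopes behave better. Disser & Mosis (2026) obtained lower bounds for the usual insertion rule by relating Wolfe's method to the simplex method. As far as we know, neither result covers base polytopes. Their vertices cannot be placed freely, and the entering vertex is dictated by sorting the current iterate.

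Our first contribution settles the question: the Fujishige–Wolfe algorithm can take at least $2^{p/6}-1$ iterations on a cut function with $p$ variables. The data have polynomially many bits, so the algorithm is not even weakly polynomial. The bound also holds for the fully corrective Frank–Wolfe method, or simplicial decomposition (von Hohenbalken, 1977), with all past vertices retained. No example with polynomially many vertices could show this.

The starting point is the adversarial scheme of Mairal & Yu (2012). They add a variable whose small scale makes it enter late, and whose large effect makes the earlier trajectory repeat. We obtain the late entry from small edge capacities and the large effect from large node weights. We also need a new device, which makes the vertices computed before a repetition useless after it.

Our second contribution shows that neither a simple graph nor a better starting vertex helps. On subgraphs of a grid with four rows, the algorithm is exponential from *every* starting vertex. These instances use $O(p)$-bit integers, so the polynomial dependence on the magnitude in the bound of Chakrabarty et al. (2014) is unavoidable. The layered recursion is in the tradition of the bad networks of Zadeh (1973).

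Section 2 describes the algorithm and specializes it to cut functions. Section 3 proves the first lower bound, and Section 4 the second.

## 2. Background on the Fujishige–Wolfe Algorithm

Let $V$ be a set of size $p$, and let $f:2^V\to\mathbb R$ be submodular with $f(\emptyset)=0$. Writing $x(U)=\sum_{u\in U}x(u)$, its base polytope is
$$\mathcal B(f)=\{x\in\mathbb R^V:\ x(U)\le f(U)\ \text{for all }U\subseteq V,\ \ x(V)=f(V)\}.$$
With $\|\cdot\|$ the Euclidean norm, we consider the problem
$$x^\star=\operatorname*{arg\,min}_{x\in\mathcal B(f)}\|x\|. \tag{1}$$

We use three classical facts (see Fujishige, 2005; Bach, 2013).

- A vertex $q$ of $\mathcal B(f)$ minimizing $\langle x,q\rangle$ is found by sorting the entries of $x$ in increasing order and taking the successive increments of $f$.
- The set $\{x^\star<0\}$ minimizes $f$, and every minimizer $U$ satisfies $\{x^\star<0\}\subseteq U\subseteq\{x^\star\le0\}$.
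- The vector $-x^\star$ minimizes $\frac12\|w\|^2+\max_{q\in\mathcal B(f)}\langle q,w\rangle$ over $w\in\mathbb R^V$.

Algorithm 1 solves (1). By an iteration we mean one pass through its outer loop.

> **Algorithm 1: Fujishige–Wolfe.**
>
> **Inputs:** a submodular function $f$ and a vertex $q_0$ of $\mathcal B(f)$.
>
> Set $S=\{q_0\}$ and $x=q_0$, and repeat:
>
> 1. Find a vertex $q$ minimizing $\langle x,q\rangle$. If $\langle x,q\rangle=\|x\|^2$, **return** $x$.
> 2. Add $q$ to $S$, and let $y$ be the minimum-norm point of the affine hull of $S$.
> 3. While $y$ is not in the relative interior of $\operatorname{conv}S$: move $x$ along $[x,y]$ as far as $\operatorname{conv}S$ allows, delete from $S$ the points of zero weight, and recompute $y$.
> 4. Set $x=y$.

Our proofs use only a few properties of this method.

**Definition 1 (Corrective Run).** A *corrective run* is a sequence $(q_t,S_t,x_t)$, $t=0,1,\dots$, such that:

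1. $q_0$ is a vertex of $\mathcal B(f)$, and $q_{t+1}$ is a vertex minimizing $\langle x_t,\cdot\rangle$;
2. $S_t\subseteq\{q_0,\dots,q_t\}$, and $x_t$ is the minimum-norm point of $\operatorname{conv}S_t$ and a convex combination of all points of $S_t$ with positive weights;
3. $\|x_{t+1}\|\le\min(\|x_t\|,\|q_{t+1}\|)$, and $x_1$ is the minimum-norm point of $[q_0,q_1]$.

The run is *forgetful* if $S_{t+1}\subseteq S_t\cup\{q_{t+1}\}$ for all $t$.

Algorithm 1 produces a forgetful run. Indeed, the norm decreases strictly at each iteration (Wolfe, 1976), which forces $q_{t+1}\in S_{t+1}$. Minimizing over $\operatorname{conv}(S_t\cup\{q_{t+1}\})$ and dropping the points of zero weight also gives a forgetful run. Minimizing over $\operatorname{conv}\{q_0,\dots,q_{t+1}\}$ gives a corrective run. This last method is dual to a cutting-plane method of Kelley's type for the proximal problem (Bach, 2013; Zhou et al., 2018).

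Implementations often stop early and return the best sublevel set of the current iterate. The next definition lets us cover this practice too.

**Definition 2 (Misleading Point).** A point $x$ is *misleading* if there are $u,v\in V$ with $x(u)>0>x(v)$ and $x^\star(u)<0<x^\star(v)$.

Every minimizer of $f$ then contains $u$ but not $v$, so no sublevel set of $x$ minimizes $f$.

Our instances are given by a bipartite graph $(V,E)$ with sides $V^+$ and $V^-$, positive *demands* $s(u)$, and positive *capacities* $c(e)$. They define the cut function
$$f(U)=s(U\cap V^+)-s(U\cap V^-)+\sum_{uv\in E:\ u\in V^+\setminus U,\ v\in V^-\cap U}c(uv). \tag{2}$$
Minimizing (2) is a minimum cut problem between a source and a sink. The associated proximal problem is the weighted fused Lasso
$$\min_w\ \tfrac12\|y-w\|^2+\tfrac12\sum_{uv\in E}c(uv)\,|w(u)-w(v)|,$$
where $-y$ is the center of $\mathcal B(f)$.

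We change coordinates by setting $z=x$ on $V^+$ and $z=-x$ on $V^-$. The *gain* of an edge at $z$ is
$$\pi(uv)=z(u)+z(v).$$

**Lemma 1 (Base Polytope of a Cut Function).** *In these coordinates, $\mathcal B(f)$ consists of the points*
$$z(u)=s(u)-\sum_{e\ni u}\varphi(e),\qquad 0\le\varphi(e)\le c(e). \tag{3}$$
*Each vertex is a point $z^T$, obtained by taking $\varphi=c$ on a set $T\subseteq E$ and $\varphi=0$ elsewhere. The point $z^\emptyset=s$ is a vertex. If $z^T$ minimizes $\langle z,\cdot\rangle$, then $T$ contains every edge of positive gain and no edge of negative gain.*

*Proof.* The base polytope of a sum is the Minkowski sum of the base polytopes. The modular part of (2) contributes the point $s$. An edge $uv$ contributes the segment from $0$ to $-c(uv)(\mathbf 1_u+\mathbf 1_v)$. This gives (3) and the form of the vertices. The point $s$ is the unique maximizer of the sum of the coordinates. Finally,
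$$\langle z,z^T\rangle=\langle z,s\rangle-\sum_{e\in T}c(e)\pi(e).\qquad\square$$

We identify the vertex $q_t$ with its set $T_t$, and call the sets in $S_t$ *active* at time $t$. If their weights are $\alpha_T$, the iterate $z_t$ satisfies (3) with the *flow* $\varphi(e)=c(e)\sum_{T\ni e}\alpha_T$. In particular,
$$\pi(uv)\le s(u)+s(v)-2\varphi(uv). \tag{4}$$

**Lemma 2 (Balance Conditions).** *Assume that all capacities exceed $\sqrt p\,\|s\|$ and that $\|z_t\|\le\|s\|$. Then $\emptyset$ is active at time $t$, and*
$$\sum_{e\in T}c(e)\pi(e)=0\quad\text{for every active set }T. \tag{5}$$

*Proof.* If $\emptyset$ were not active, we would have $\|s-z_t\|_1=2\sum_e\varphi(e)>2\sqrt p\,\|s\|$. Then $\|s-z_t\|>2\|s\|$, contradicting $\|z_t\|\le\|s\|$.

The iterate minimizes the norm over $\operatorname{conv}S_t$ and lies in its relative interior. It is therefore orthogonal to $z^T-z^\emptyset$ for every active $T$, which is (5). $\square$

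## 3. Worst-Case Complexity

We construct an instance on which every corrective run has to count in binary. Fix $L\ge2$ and set
$$K=100L^2,\qquad \nu_j=K^{2j-1},\qquad M_j=K^{2j},\qquad \Lambda=K^{8L}.$$

We first define a graph $H$ with $L$ *levels*. Level $j$ has a *hub* $h_j$ and two leaves $r_j,g_j$, with demands
$$s(h_j)=\nu_j,\qquad s(r_j)=3\nu_j,\qquad s(g_j)=M_j.$$
Its edge set $E_j$ is listed below. The capacities are $c(e)=\Lambda\kappa(e)$.

| Edge | Name | $\kappa(e)$ |
|---|---|---|
| $m_j=h_jr_j$ | marker | $1/\nu_j$ |
| $b_j=h_jg_j$ | bit edge | $1/M_j$ |
| $h_jh_i$, for each $i<j$ | link | $2M_i/\nu_j^2$ |

The instance is the bipartite double cover of $H$. Each node $u$ has two copies $u^\pm\in V^\pm$ of demand $s(u)$. Each edge $uv$ has two copies $u^+v^-$ and $v^+u^-$ of capacity $c(uv)$. Thus $p=6L$.

The capacities are integers, and they are at least $K^{4L}>pK^{2L}\ge\sqrt p\,\|s\|$. We start from $T_0=\emptyset$, so Lemma 2 applies at all times.

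As long as no gain is zero, Lemma 1 shows that the two copies of an edge are always selected together. The iterates then agree on the two copies of each node. We will show that no gain is zero during the period of interest, so we write (3)–(5) directly on $H$.

For $P\subseteq\{1,\dots,L\}$ with $L\in P$, and for $j<\min P$, define
$$A(P)=\bigcup_{l\in P}E_l,\qquad B(P,j)=A(P)\cup\{b_j\}.$$
We call these sets *regular*. The level of $A(P)$ is $\min P$, and the level of $B(P,j)$ is $j$. At a given time, we say that level $j$ is

- *holding* if a set $A(P)$ of level $j$ is active;
- *done* if a set $B(P,j)$ is active;
- *waiting* if no set of level $j$ is active.

**Proposition 1 (One Step of the Counter).** *Assume that all nonempty active sets are regular and have level below $L$. Then $z(h_L)>0$, no gain is zero, and the set of edges with positive gain is as follows.*

1. *If no level is holding, it is $A(P)$, where $P$ is the set of waiting levels.*
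2. *If $j$ is the highest holding level, it is $B(P,j)$, where $P$ is the set of waiting levels above $j$.*

*Moreover, if level $l$ is done and no higher level is holding, then no active set contains $m_l$.*

Before the proof, we explain the role of each kind of edge.

- The done levels are the bits of the counter that equal one. Higher levels have smaller capacities, so they react later.
- The links implement the carry. When level $j$ is holding, they send flow to all lower hubs and give every lower edge a negative gain.
- The markers defeat the memory of the algorithm. Every vertex produced for the lower levels while level $j$ is waiting contains $m_j$. Once level $j$ is done, the gain of $m_j$ is so negative that none of these vertices can be active. The lower levels must then be solved again.

*Proof.* **Bounds on the flows.** Since $\sum_{i<j}M_i\le2\nu_j/K$, we have
$$\sum_{i<j}\kappa(h_jh_i)\le\frac4{K\nu_j},\qquad \sum_{e\in E_j}\kappa(e)\le\frac{1.1}{\nu_j}. \tag{6}$$
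By (4), the positive terms $\kappa(e)\pi(e)$ of one level add up to at most $4+1.1+8/K\le6$. Condition (5) therefore gives
$$\kappa(e)\pi(e)\ge-6L\quad\text{for every edge $e$ of an active set.} \tag{7}$$
Combining (4) and (7), we get $\varphi(m_j)\le4L\nu_j$ and $\varphi(b_j)\le4LM_j$.

For $i<j$, a regular set contains $h_jh_i$ exactly when it contains $m_j$. Hence
$$\varphi(h_jh_i)=\frac{2M_i}{\nu_j}\,\varphi(m_j)\le8LM_i. \tag{8}$$
The hub $h_i$ meets $m_i$, $b_i$ and $L-1$ links, so it receives a total flow of at most $8L^2M_i$. Thus
$$z(h_i)\ge-0.08\,\nu_j\quad\text{for }i<j. \tag{9}$$

Every regular set of level $i$ contains $b_i$. The active sets of level $i$ therefore have total weight at most $\varphi(b_i)/c(b_i)\le4LM_i^2/\Lambda$. If level $j$ is not holding, all active sets containing $m_j$ have a lower level, and so
$$\varphi(m_j)\le\frac{4L}{\nu_j}\sum_{i<j}M_i^2\le\frac{8L\nu_j}{K^2}. \tag{10}$$

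**Induction from the top.** We examine the levels $j=L,L-1,\dots$ and stop at the first holding level. When we reach $j$, the induction hypothesis is that no higher level is holding, and that each higher level is of one of two kinds:

- waiting, with all its gains positive;
- done, with all its gains negative and its marker in no active set.

By (8) and (10), the links from higher levels bring to $h_j$ a total flow of at most $16L^2M_j/K^2=0.16\,\nu_j$. If level $j$ is not done, all edges of $E_j$ belong to the same active sets. In that case, (6) gives
$$z(h_j)\ge0.84\,\nu_j-1.1\,\varphi(m_j),\qquad \varphi(b_j)=\varphi(m_j)/K. \tag{11}$$

Suppose that $T$ is an active set of level $j$. Above $j$, it consists of whole levels, one of which is level $L$. These levels are waiting, because their markers belong to $T$. Their gains are positive, so (5) implies
$$\sum_{e\in T\cap E_j}\kappa(e)\pi(e)<0. \tag{12}$$

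**Level $j$ is waiting.** By (10) and (11), we have $z(h_j)\ge0.8\,\nu_j$, $z(r_j)>0$ and $z(g_j)>0$. With (9), this shows that all gains in $E_j$ are positive. Level $L$ is waiting by assumption, so $z(h_L)>0$.

**Level $j$ is done.** Inequality (12) reads $z(h_j)+z(g_j)<0$. We also have
$$z(h_j)\le\nu_j-\varphi(b_j)=z(g_j)+\nu_j-M_j.$$
Therefore $z(h_j)<(\nu_j-M_j)/2$, and all gains in $E_j$ are negative. Furthermore,
$$\kappa(m_j)\pi(m_j)<\tfrac72-\tfrac K2<-6L.$$
By (7), no active set contains $m_j$. In particular, level $j$ is not holding.

**Level $j$ is holding.** By the previous case, it is not done. Equations (9) and (11), with $\varphi(m_j)\le4L\nu_j$, give
$$\pi(b_j)\ge M_j-5L\nu_j\ge0.9\,M_j,\qquad \pi(h_jh_i)\ge-5L\nu_j\quad(i<j).$$
In (12), the bit edge thus contributes at least $0.9$. By (6), the links contribute at least $-20L/K\ge-0.1$. It follows that $\pi(m_j)<0$.

Since $z(h_j)\le\nu_j-\varphi(m_j)=z(r_j)-2\nu_j$, we deduce $z(h_j)<-\nu_j$. All links of $E_j$ then have negative gain, and $b_j$ is the only edge of $E_j$ with positive gain.

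Inequality (11) now forces $\varphi(m_j)>\nu_j$. By (8), each lower hub satisfies $z(h_i)<\nu_i-2M_i<-M_i$. Every edge of $E_i$ joins $h_i$ to a node of demand at most $M_i$. Hence all edges below level $j$ have negative gain.

The three cases determine the sign of every gain and prove the proposition. $\square$

It remains to show that the counter cannot skip a value.

**Theorem 1 (Worst-Case Complexity).** *For every $p=6L$ with $L\ge2$, there are a cut function on $p$ elements, with integer data of $O(p\log p)$ bits, and a vertex $q_0$ with the following property. In every corrective run from $q_0$, and for all $t<2^{p/6}-1$, the iterate $x_t$ is misleading and*
$$\|x_t-x^\star\|\ge\tfrac12\|x^\star\|.$$
*In particular, the Fujishige–Wolfe algorithm and the fully corrective Frank–Wolfe method both need at least $2^{p/6}-1$ iterations.*

*Proof.* **Counting the iterations.** Define the rank of a set by $\rho(\emptyset)=0$ and
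$$\rho(A(P))=1+\sum_{i\notin P}2^i,\qquad \rho(B(P,j))=\sum_{i\notin P,\ i\ge j}2^i.$$
We claim that, under the assumption of Proposition 1, the rank of the next set exceeds the largest active rank by at most one.

Suppose first that no level is holding, and let $D$ be the set of done levels. The next set has rank $1+\sum_{l\in D}2^l$. The claim is clear if $D$ is empty. Otherwise, some set $B(P',\min D)$ is active. The last statement of Proposition 1 gives $P'\cap D=\emptyset$, so this set has rank at least $\sum_{l\in D}2^l$.

Suppose next that $j$ is the highest holding level, and let $D$ be the set of done levels above $j$. The next set has rank $2^j+\sum_{l\in D}2^l$. Some set $A(P')$ with $\min P'=j$ is active, and again $P'\cap D=\emptyset$. Its rank is at least $1+(2^j-2)+\sum_{l\in D}2^l$. This proves the claim.

The only regular set of level $L$ is $A(\{L\})$, whose rank is $2^L-1$. By induction, for every $t<2^L-1$, the sets $T_1,\dots,T_t$ are regular and have rank at most $t$. Proposition 1 applies at all these times, and gives $z_t(h_L)>0$.

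**Comparison with the solution.** Put the flow $(M_j+\nu_j)/2$ on each $b_j$, and zero flow elsewhere. This gives the point
$$z^\star(g_j)=-z^\star(h_j)=\frac{M_j-\nu_j}2,\qquad z^\star(r_j)=3\nu_j.$$
The partial derivative of $\frac12\|z\|^2$ with respect to $\varphi(e)$ is $-\pi(e)$. Here the bit edges have zero gain, and the other edges have negative gain and zero flow. Hence $z^\star$ is optimal.

The nodes $h_L^+$ and $h_L^-$ show that $x_t$ is misleading. Finally, on $H$,
$$\|z_t-z^\star\|\ge|z^\star(h_L)|\ge0.49\,M_L,\qquad \|z^\star\|^2\le\tfrac12\sum_jM_j^2\le0.51\,M_L^2.$$
Passing to the double cover multiplies both norms by $\sqrt2$, which gives the stated ratio. $\square$

Distinct regular sets have distinct ranks. A run that reaches the solution must therefore generate all of them, with first appearances in order of rank. For $L=3$, this order is
$$A(\{1,2,3\}),\ \ B(\{2,3\},1),\ \ A(\{2,3\}),\ \ B(\{3\},2),\ \ A(\{1,3\}),\ \ B(\{3\},1),\ \ A(\{3\}).$$

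## 4. Planar Graphs and Arbitrary Initialization

Theorem 1 uses a dense graph and a particular starting vertex. In image segmentation and total variation denoising, the graph is a grid, and the starting vertex may be chosen at random. We now remove both restrictions for forgetful runs, which include those of Algorithm 1. Markers are no longer needed, since these runs discard their inactive vertices.

Let $L\ge48$ be even, and redefine $M_j=20^j$ and $K=10^9$. Level $j$ has a hub $h_j$ and a leaf $g_j$, with demands $M_j$ and $3M_j$. Thus $p=2L$. The edges of level $j$ are the bit edge $b_j=h_jg_j$ and the links $h_jh_i$ for $i\in C_j$, where
$$C_j=\begin{cases}\{j-1\}&\text{if $j$ is odd,}\\ \{j-1,\,j-3\}&\text{if $j$ is even,}\end{cases}$$
and indices below $1$ are omitted.

The hubs form a ladder with rungs $h_1h_2,\ h_3h_4,\dots$. Place this ladder in the two middle rows of a $4\times(L/2)$ grid, and place the leaves in the outer rows. The graph is then a subgraph of that grid. It is bipartite, and consecutive hubs lie on opposite sides.

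List the edges as $e_1,\dots,e_n$ by increasing level, with the bit edge last in each level. Here $n=5L/2-2$. The capacities are
$$c(e_k)=K^{4n-k}.$$
Since $\|s\|\le4\cdot20^L$, we have $K^n>32p\|s\|$. In particular, the capacity condition of Lemma 2 holds.

**Lemma 3 (First Two Iterations).** *From any starting vertex, a corrective run satisfies $\|z_t\|\le\|s\|$ for all $t\ge2$.*

*Proof.* By Definition 1, it suffices to show that one of $T_0,T_1,T_2$ is empty. Assume that $T_0$ and $T_1$ are not.

At $z_0$, the edges that share a node with an edge of $T_0$ have negative gain, and all other edges have positive gain. Thus $T_1$ consists of the latter edges. The nonnegative vectors $y_i=s-z^{T_i}$, for $i=0,1$, are therefore orthogonal.

The minimum-norm point of the line through $z^{T_0}$ and $z^{T_1}$ gives $T_0$ the weight
$$\frac{\|y_1\|^2+\langle s,y_0-y_1\rangle}{\|y_0\|^2+\|y_1\|^2}\ \ge\ \frac{\|y_1\|^2}{2\|y_0+y_1\|^2}\ \ge\ \frac1{16pK^{2n}}.$$
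We used $\|y_1\|\ge2\|s\|$, $\|y_1\|^2\ge2K^{6n}$, and the fact that all entries of $y_0+y_1$ are at most $4K^{4n}$. The same bound holds for the weight of $T_1$, so this point is $z_1$.

At $z_1$, every edge of $T_0\cup T_1$ carries a flow of at least $K^n/(16p)>2\|s\|$. Every edge of the graph shares a node with one of them. All gains are thus negative, and $T_2=\emptyset$. $\square$

The *leader* of a nonempty set is its first edge in the list. The level of the set is the level of its leader, and the empty set has level $\infty$. An edge is *engaged* if it is the leader of an active set.

**Lemma 4 (Engaged Edges).** *At any time when (5) holds, the following are true for every level $j$.*

1. *If $b_j$ is engaged or $\pi(b_j)\le0$, then no link of level $j$ is engaged.*
2. *Suppose that neither $b_j$ nor any link from a higher level to $h_j$ is engaged. Then $z(h_j)>0$ and $\pi(b_j)>0$. Moreover, if $i\in C_j$ and $\pi(h_jh_i)\le0$, then $b_i$ is not engaged.*

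*Proof.* **Estimates on flows and gains.** Let $\theta=\sum_{d\ge1}(20/K)^d<3\cdot10^{-8}$. By (4), an edge $e$ of level $j$ satisfies $\pi(e)\le4M_j-2\varphi(e)$. If $e_k$ has level $j$, then $e_{k+d}$ has level at most $j+d$.

When $e_k$ leads an active set $T$, condition (5) reads
$$\pi(e_k)=-\sum_{d\ge1:\ e_{k+d}\in T}K^{-d}\,\pi(e_{k+d}). \tag{13}$$
An engaged edge of level $j$ therefore has gain at least $-4\theta M_j$, and hence flow at most $3M_j$.

If $e_k$ has level $j$ and is not engaged, every active set containing it has an earlier leader. Thus
$$\varphi(e_k)\le\sum_{l<k:\ e_l\text{ engaged}}K^{l-k}\varphi(e_l)\le4M_j/K.$$

A node of level at most $j$ meets at most four edges, all of level at most $j+3$. It receives a total flow of at most $12\cdot20^3M_j$. Every edge of level $j$ thus has $|\pi(e)|\le2\cdot10^5M_j$. Substituting this bound in (13) gives
$$|\pi(e)|\le0.01\,M_j\quad\text{for every engaged edge $e$ of level }j. \tag{14}$$
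Also, at a node of level $j$, the edges that are not engaged carry a total flow of at most
$$16\cdot20^3M_j/K\le0.01\,M_j. \tag{15}$$

**First statement.** In both cases, $z(h_j)+z(g_j)\le0.01M_j$. Since $z(h_j)\le z(g_j)-2M_j$, we get $z(h_j)\le-0.99M_j$. A link of level $j$ then has gain at most $-0.99M_j+0.05M_j$. By (14), it is not engaged.

**Second statement.** If a link $e=h_jh_i$ of level $j$ is engaged, then
$$-0.01M_j\le\pi(e)\le z(h_j)+M_i-\varphi(e),$$
so that $\varphi(e)\le z(h_j)+0.06M_j$. Let $r\le2$ be the number of these links. They are the only engaged edges at $h_j$, so (15) gives
$$z(h_j)\ge0.99M_j-r\,\big(z(h_j)+0.06M_j\big).$$
Hence $z(h_j)\ge0.29M_j$. By (15), we also have $z(g_j)>0$, and thus $\pi(b_j)>0$.

If $i\in C_j$ and $\pi(h_jh_i)\le0$, then $z(h_i)\le-0.29M_j\le-5.8M_i$. This gives $\pi(b_i)\le-2.8M_i$, and (14) shows that $b_i$ is not engaged. $\square$

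The lemma says that $b_j$ can become engaged only after the bit edges $b_i$, $i\in C_j$, have been dropped. To count the work of restoring them, fix an integer $\ell\ge0$ and define, for $j>\ell$,
$$N_j=1+\sum_{i\in C_j,\ i>\ell}N_i. \tag{16}$$

**Proposition 2 (Cost of Restoring Bit Edges).** *Consider a forgetful run, a time $t_0$ with $\|z_{t_0}\|\le\|s\|$, an integer $j$ with $\ell\le j\le L$, and a set $R\subseteq\{\ell+1,\dots,j\}$. Assume that at time $t_0$:*

- *no link with level in $(\ell,j+3]$ is engaged;*
- *no edge $b_i$ with $i\in R$ is engaged.*

*If $t\ge t_0$ and $T_{t+1}$ has level above $j$, then $t-t_0\ge\sum_{i\in R}N_i$.*

*Proof.* Condition (5) holds from time $t_0$ on. Since the run is forgetful, the only edge that can become engaged in an iteration is the leader of the new set.

We argue by induction on $j$, the case $j=\ell$ being trivial. Let $j>\ell$. We may assume that $t$ is the first time with the stated property. No edge of level above $j$ then becomes engaged during $(t_0,t]$. In particular, no link from a higher level to $h_j$ is engaged at any time in $[t_0,t]$.

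**First pass through the lower levels.** Let $t_1\in[t_0,t]$ be the first time for which $T_{t_1+1}$ has level above $j-1$. The induction hypothesis gives
$$t_1-t_0\ge\sum_{i\in R\setminus\{j\}}N_i.$$
This suffices if $j\notin R$, so assume $j\in R$.

**Entry of $b_j$.** Since $b_j\notin T_{t+1}$, Lemma 1 gives $\pi(b_j)\le0$ at time $t$. By the second statement of Lemma 4, $b_j$ is engaged at time $t$. Let $t_2+1\in(t_0,t]$ be the first time at which it is engaged. Then $b_j$ is the leader of $T_{t_2+1}$. Hence $t_2\ge t_1$, and every edge listed before $b_j$ has nonpositive gain at time $t_2$.

We apply Lemma 4 at time $t_2$. Its second statement shows that no $b_i$ with $i\in C_j$ is engaged. Its first statement shows that no link of level below $j$ is engaged. Both facts remain true at time $t_2+1$. At that time $b_j$ is engaged, so no link of level $j$ is engaged either.

**Second pass through the lower levels.** The induction hypothesis now applies from time $t_2+1$, with $j-1$ and the set $\{i\in C_j:i>\ell\}$. By (16), it gives $t-(t_2+1)\ge N_j-1$. Therefore
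$$t-t_0\ge(t_1-t_0)+(t-t_2)\ge\sum_{i\in R}N_i.\qquad\square$$

**Theorem 2 (Planar Instances, Every Starting Vertex).** *Let $p\ge96$ be a multiple of four. There is a cut function on a subgraph of the $4\times(p/4)$ grid, with integer demands and capacities at most $10^{45p}$, that has the following property. In every forgetful run, from every starting vertex, $x_t\ne x^\star$ for all $t\le2^{p/24-3}$. Apart from possibly $x_0$ and $x_1$, all these iterates are misleading.*

*Proof.* Put the flow $2M_j$ on each $b_j$ and zero flow on the links. The bit edges then have zero gain and the links have negative gain. This flow is optimal, and $z^\star(h_j)=-M_j$ for all $j$.

Let $t_0$ be the first time with $\|z_{t_0}\|\le\|s\|$. Earlier iterates are not optimal, and $t_0\le2$ by Lemma 3. At time $t_0$, at most three sets are active, and one of them is empty. At most two edges are therefore engaged.

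Consequently, there are $k\ge(L-2)/3$ consecutive levels $\ell+1,\dots,\ell+k$ with no engaged edge. Apply Proposition 2 with $j=\ell+k-5$ and $R=\{j\}$. For $t_0\le t\le t_0+N_j$, the sets $T_{t_0+1},\dots,T_t$ all have level at most $j$. No edge with level in $(j,j+5]$ is then engaged at time $t$.

Lemma 4 gives $z_t(h_{j+1})>0$ and $z_t(h_{j+2})>0$. These two hubs lie on opposite sides of the graph, and $z^\star$ is negative at both. Hence $x_t$ is misleading.

It remains to bound $N_j$. The sequence (16) is increasing and starts at $N_{\ell+1}=1$. For $i>\ell$, let $i'$ be the odd element of $\{i,i+1\}$. Then
$$N_{i+4}\ge N_{i'+3}\ge N_{i'+2}+N_{i'}\ge2N_i.$$
We conclude that $N_j\ge2^{\lfloor(k-6)/4\rfloor}\ge2^{L/12-3}=2^{p/24-3}$. $\square$

Theorem 2 holds for every starting vertex and every resolution of ties, so it also holds with probability one when these choices are random.

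Let $Q$ be the largest number in the instance. Then $p=O(\log Q)$, and the number of iterations is at least $Q^{1/4000}/8$. The pseudo-polynomial bound of Chakrabarty et al. (2014) therefore cannot be replaced by any bound of the form $p^{O(1)}Q^{o(1)}$. We have made no attempt to optimize the exponents.

## 5. Conclusion

The Fujishige–Wolfe algorithm has exponential worst-case complexity, already for minimum cuts and the weighted fused Lasso. Theorem 1 shows that storing all past vertices does not make it polynomial. Theorem 2 shows the same for changing the starting vertex, changing the tie-breaking rule, and restricting to planar graphs of bounded degree.

Both results concern exact arithmetic and use weights of exponentially different sizes, which the known pseudo-polynomial bound makes unavoidable. We have not determined the exact exponent of $Q$, nor whether the variant that stores all vertices is exponential on planar graphs.
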